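# Sample Complexity of Multi-Target Detection in a Two-Dimensional Solid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by electron microscopy of densely packed specimens, we determine the sample complexity of multi-target detection (MTD) when the signal copies form a two-dimensional harmonic crystal at positive temperature. Positional correlations then decay as $r^{-\eta}$, with $\eta$ proportional to the temperature, so the placement process is not exponentially mixing. For $0<\eta<2$ and noise level $\sigma\to\infty$, we prove that the number of copies needed to recover the signal is $\sigma^{\alpha_*+o(1)}$, where
$$\alpha_*=\min\Big\{2+\frac{4}{2-\eta},\,6\Big\}.$$
The exponent varies continuously between $4$ and $6$. In particular, the rule that it equals twice the order of the first identifying moment fails for $\eta<1$. In that range we also find the exact exponent for distinguishing any two admissible signals, and for estimating an individual Bragg coefficient. The upper bounds are attained by explicit statistics. The lower bounds hold for every estimator based on the whole observation, and rest on a general moment-matching theorem for dependent latent fields.

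## 1. Introduction

### 1.1. Problem formulation

In multi-target detection, a signal is estimated from one large noisy observation that contains many copies of it at unknown locations [10]. We consider the planar model
$$Z(x)=\sum_{j\in\mathcal I_M}X(x-t_j)+\sigma\varepsilon(x),\qquad x\in(\mathbb R/M\mathbb Z)^2. \tag{1.1}$$
Here $X$ is a real, compactly supported image, $\varepsilon$ is Gaussian white noise, and $\mathcal I_M=(\mathbb Z/M\mathbb Z)^2$. There are $N=M^2$ copies, at the unknown locations
$$t_j=j+u_j+U, \tag{1.2}$$
where $u$ is the thermal displacement field of a harmonic crystal and $U$ is uniform on $[0,1)^2$. We ask how fast $N$ must grow with $\sigma$ for $X$ to be recoverable up to translation.

In two dimensions, thermal motion destroys the lattice at large distances, but only slowly. For a reciprocal lattice vector $m\in\mathbb Z^2$,
$$\mathbb E\,e^{2\pi i m\cdot(t_j-t_k)}\asymp|j-k|^{-Q(m)},$$
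where $Q$ is a quadratic form proportional to the temperature [15]. This is called quasi-long-range order. We write $\eta$ for the least value of $Q(m)$ with $m\ne0$.

### 1.2. Motivating application: Electron crystallography

Electron microscopy of proteins has two classical settings. In a perfect crystal, averaging of order $\sigma^2$ unit cells suffices. For scattered particles that cannot be located, the established methods use third-order autocorrelations and of order $\sigma^6$ copies [7, 10].

Real two-dimensional crystals lie between these extremes. They are processed by *unbending*, which estimates and removes a smooth lattice distortion before averaging [14], or by hybrids of crystallographic and single-particle methods [22]. The molecules of a crystal share one orientation, so a model with unknown translations only is natural here.

Partial order is also what one expects from dense hard particles in the plane. Gibbs measures of hard disks cannot break translation symmetry [21], and simulations find power-law positional order at high density [11]. The harmonic crystal is the standard description of that phase.

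### 1.3. Signal recovery using positional order

#### 1.3.1. A heuristic for the exponents

Averaging the first Fourier component of $Z$ over an $\ell\times\ell$ window leaves a signal of size $\ell^{-\eta/2}$ and noise of size $\sigma/\ell$. The local phase of the lattice therefore becomes visible at the length
$$\ell_\sigma=\sigma^{2/(2-\eta)}.$$
Displacements of longer wavelength can be corrected. Shorter ones cannot, and they damp a component of frequency $m$ by $\ell_\sigma^{-Q(m)/2}$. A statistic of degree $n$ that oscillates with frequency $m$ should thus require
$$N\approx\sigma^{2n}\ell_\sigma^{Q(m)}. \tag{1.3}$$

The choice $n=1$ is unbending, and yields the Bragg coefficient $\widehat X(m)$. The choice $n=2$, $m=0$ yields the power spectrum. The choice $n=2$, $m=e_i$ yields the products $\widehat X(p)\widehat X(e_i-p)$, which contain all the missing phases. It is cheaper than the bispectrum ($n=3$, $m=0$) exactly when $\eta<1$. We prove that these costs are attainable and that no procedure does better.

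#### 1.3.2. Main assumptions and relation to prior work

For i.i.d. observations, as in multi-reference alignment (MRA), the low-SNR sample complexity is governed by $\sigma^{2n_{\min}}$, where $n_{\min}$ is the first identifying moment order [2, 6, 8]. Abraham, Balanov, Bendory and Esteve-Yagüe [3], whose work is our starting point, transfer i.i.d. convergence rates to MTD when the placements mix exponentially. In two dimensions they verify this for a hard-core model at small activity. Other bounds for MTD appear in [5, 7], and Little, Sanz-Alonso, Sweeney and Yang [19] give bispectrum-based recovery guarantees for well-separated off-grid copies. None of these results captures a gain from long-range positional correlations.

Two earlier ideas underlie our upper bounds, in addition to unbending. Second moments identify the signal in MRA when the shifts are non-uniform [1], and disordered crystals carry structural information between their Bragg peaks [4]. Garban and Sepúlveda [12] study a different reconstruction problem for the Gaussian free field, in which the field itself is the target.

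We assume that $\sigma$ and the law of the placements are known. The harmonic model does not forbid overlaps, and we do not exclude them. Our theorems concern this model, not the lattice hard-core model of [3].

### 1.4. Main contributions

1. *Minimax sample complexity.* Theorem 3.1 gives the exponent $\alpha_*$, with matching upper and lower bounds.
2. *The exponent of every pair.* Theorem 3.2 gives a closed formula for the cost of distinguishing two signals. Corollary 3.3 deduces how the cost grows with resolution.
3. *A lower bound for dependent observations.* Theorem 5.1 shows that, for finitely dependent latent fields, closeness of local moments implies closeness of the laws of the whole observation.

### 1.5. Work structure

Section 2 defines the model, and Section 3 states the main results. Sections 4 and 5 present the tools for the upper and lower bounds. Section 6 discusses open questions. The proofs are in Appendix A.

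## 2. Preliminaries

### 2.1. The harmonic placement model

Let $D(q)=\sum_{|d|\le R}D_d\cos(q\cdot d)$, where $d\in\mathbb Z^2$ and the $D_d$ are real symmetric $2\times2$ matrices. We suppose that
$$c|q|^2I\preceq D(q)\preceq C|q|^2I,\qquad q\in[-\pi,\pi]^2.$$
We also write $D$ for the convolution operator with this symbol. The field $u:\mathcal I_M\to\mathbb R^2$ has density proportional to $\exp(-\frac12\langle u,Du\rangle)$ on $\{\sum_ju_j=0\}$. The variables $u,U,\varepsilon$ are independent.

Let $D^{(2)}$ be the quadratic part of $D$ at the origin, and set
$$Q(m)=\int_0^{2\pi}m^{\mathsf T}D^{(2)}(\cos\phi,\sin\phi)^{-1}m\,d\phi,\qquad \eta=\min_{m\in\mathbb Z^2\setminus\{0\}}Q(m),\qquad\bar\eta=\min\{\eta,1\}.$$

**Assumption 2.1.** *We have $Q(e_1)=Q(e_2)=\eta<2$.*

This is assumed throughout. The equalities hold for crystals with square symmetry, where $Q(m)=\eta|m|^2$. They also hold for crystals with hexagonal symmetry written in lattice coordinates, where $Q(m)=\eta(m_1^2+m_1m_2+m_2^2)$. For example, the free field at temperature $T$ has $D(q)=T^{-1}(4-2\cos q_1-2\cos q_2)I$ and $\eta=2\pi T$.

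### 2.2. Signals and sample complexity

We write $\widehat X(p)=\int X(x)e^{-2\pi ip\cdot x}dx$.

**Definition 2.2 (Admissible signal).** *A real $X\in W^{4,\infty}(\mathbb R^2)$ is admissible if its support is compact and disjoint from its nonzero $\mathbb Z^2$-translates, and $\widehat X(e_1)\widehat X(e_2)\ne0$. It is normalized if $\widehat X(e_1),\widehat X(e_2)>0$.*

The law $P_X$ of $Z$ is unchanged when $X$ is translated. Every admissible signal has a normalized translate, unique modulo $\mathbb Z^2$, so its normalized coefficients $\widehat X(m)$, $m\in\mathbb Z^2$, are well defined. We measure error by
$$\operatorname{dist}(X,X')=\inf_{z\in\mathbb R^2}\|X-X'(\cdot-z)\|_2.$$

Fix a compact set $\Omega$ with nonempty interior that is disjoint from its nonzero $\mathbb Z^2$-translates, and let
$$\mathcal X=\{X:\ \operatorname{supp}X\subseteq\Omega,\ \|X\|_{W^{4,\infty}}\le B,\ |\widehat X(e_i)|\ge1/B\text{ for }i=1,2\}.$$
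We take $B$ large enough that some smooth signal in $\mathcal X$ satisfies these inequalities strictly. The class $\mathcal X$ is compact in $L^2$.

**Definition 2.3 (Exponent).** *A statistical problem has exponent $\alpha$ if, along every sequence $\sigma\to\infty$ with $N=\sigma^{a+o(1)}$, its optimal risk tends to zero when $\alpha<a<\infty$ and stays bounded away from zero when $a<\alpha$.*

For estimation, the risk is the worst-case mean squared error over $\mathcal X$. For testing, it is the sum of the two error probabilities.

## 3. The harmonic MTD model: Main results

### 3.1. Minimax sample complexity

**Theorem 3.1 (Recovery of the signal).** *Estimating $X\in\mathcal X$ up to translation has exponent*
$$\alpha_*(\eta)=2+\frac4{2-\bar\eta}=\min\Big\{2+\frac4{2-\eta},\,6\Big\}.$$

The proof exhibits pairs of signals in $\mathcal X$ for which the first two moments of $Z$ agree exactly. The moment-order rule would therefore predict an exponent of at least $6$ at every temperature. The true exponent is smaller precisely when $\eta<1$. The value $\eta=1$ is the borderline for square summability of the correlations $r^{-\eta}$.

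The theory of two-dimensional melting predicts that a stable hexagonal solid has $\eta\le1/3$ [20]. Throughout that range, Theorem 3.1 gives $\alpha_*\le22/5$.

### 3.2. The exponent of a pair of signals

For normalized admissible $X,X'$, define
$$\kappa=\min\{Q(m):m\in\mathbb Z^2,\ \widehat X(m)\ne\widehat X'(m)\},$$
with $\min\emptyset=\infty$. Call the pair *homometric* if $|\widehat X|=|\widehat X'|$ on $\mathbb R^2$. Set
$$\bar\kappa=\begin{cases}\min\{\kappa,2\}&\text{if the pair is homometric},\\ \min\{\kappa,2-\bar\eta\}&\text{otherwise},\end{cases}\qquad\alpha(X,X')=2+\frac{2\bar\kappa}{2-\bar\eta}. \tag{3.1}$$

**Theorem 3.2 (Testing two signals).** *Suppose that $\eta\le1$, or that $Q(m)=\eta|m|^2$. Let $X,X'$ be normalized admissible signals that are not translates of each other. Then testing $P_X$ against $P_{X'}$ has exponent $\alpha(X,X')$. Below this exponent, $\mathrm{TV}(P_X,P_{X'})\to0$.*

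For square symmetry and $1\le\eta<2$, formula (3.1) takes only the classical values $2$, $4$ and $6$.

### 3.3. Implication for resolution

**Corollary 3.3 (Cost of one Bragg coefficient).** *Let $\eta\le1$ and $m\in\mathbb Z^2\setminus\{0,\pm e_1,\pm e_2\}$. Estimating the normalized coefficient $\widehat X(m)$ has exponent*
$$2+\frac{2\min\{Q(m),2\}}{2-\eta}.$$

Thus the unbending cost in (1.3) is optimal as long as $Q(m)<2$. These are the reflections whose positional correlations decay more slowly than $r^{-2}$. At higher resolution the exponent stops growing, because quadratic statistics take over.

## 4. Upper bounds: Features that determine the signal

For $d\in\mathbb Z^2$, let
$$\Sigma_d=\frac1{2\pi^2}\int_{[-\pi,\pi]^2}(1-\cos q\cdot d)\,D(q)^{-1}dq$$
be the infinite-volume covariance of $u_d-u_0$, and let $y_d\sim\mathcal N(0,\Sigma_d)$. The bounds on $D$ give $\Sigma_d\asymp\log(1+|d|)I$. For $m\in\mathbb Z^2$ and real $f_1,f_2\in C_c^\infty(\mathbb R^2)$, define
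$$\begin{aligned}H(z)&=\int e^{-2\pi im\cdot x}(f_1*X)(x)\,(f_2*X)(x-z)\,dx,\\ \Gamma_m^{f_1,f_2}(X)&=\sum_{d\in\mathbb Z^2}e^{\pi^2m^{\mathsf T}\Sigma_dm/2}\,\mathbb E\big[e^{\pi im\cdot y_d}H(d+y_d)\big].\end{aligned} \tag{4.1}$$
The prefactors grow polynomially in $|d|$, and the expectations decay faster than any power. Hence the series converges. It is continuous in $X\in\mathcal X$, and extends continuously and bilinearly to complex Schwartz functions $f_1,f_2$. Translating $X$ by $z$ multiplies it by $e^{-2\pi im\cdot z}$.

**Proposition 4.1 (Feature estimation).** *Let $N=\sigma^{a+o(1)}$. Each of the following translation-invariant features has an estimator that converges to it in probability, uniformly over signals with bounded support and bounded $W^{4,\infty}$ norm.*

1. *$\widehat X(0)$, if $a>2$.*
2. *$\prod_{i=0}^n\widehat X(m_i)$, where $0<Q(m_0)<2$, $m_1,\dots,m_n\in\{\pm e_1,\pm e_2\}$ and $\sum_im_i=0$, if $a>2+2Q(m_0)/(2-\eta)$.*
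3. *$\Gamma_0^{f_1,f_2}(X)$, if $a>4$.*
4. *$\Gamma_{e_i}^{f_1,f_2}(X)\,\widehat X(-e_i)$ for $i=1,2$, if $a>\alpha_*(\eta)$.*

**Lemma 4.2 (Identifiability).** *As $f_1,f_2$ vary, the features in (3) determine $|\widehat X|$. The features in (3) and (4) together determine an admissible signal up to translation.*

## 5. Lower bounds: From local moments to the whole observation

The next theorem is not specific to MTD. Let $\mathcal B$ be a graph with degrees bounded by a constant $\Delta$ and with at most $\sigma^{O(1)}$ vertices. For each $b\in\mathcal B$, let $S_b,S_b'$ be bounded random vectors in a real separable Hilbert space. All these objects may depend on $\sigma$.

Let $P,P'$ be the laws of $(S_b+\sigma\varepsilon_b)_b$ and $(S'_b+\sigma\varepsilon_b)_b$, where the $\varepsilon_b$ are independent white noises. Write $S_J=(S_b)_{b\in J}$. A tilde denotes an independent copy, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

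**Theorem 5.1 (Moment matching for dependent fields).** *Assume the following as $\sigma\to\infty$.*

1. *If $J_1,J_2$ are disjoint and joined by no edge, then $S_{J_1}$ and $S_{J_2}$ are independent. The same holds for $S'$.*
2. *For a fixed $\tau>0$ and every $b$, both $\langle S_b,\tilde S_b\rangle$ and $\langle S'_b,\tilde S'_b\rangle$ have $\psi_2$ norm at most $\sigma^{2-\tau}$.*
3. *For all fixed $n,k\ge1$,*
$$|\mathcal B|\,\sigma^{-2n}\max_{J\text{ connected},\,|J|\le k}\big\|\mathbb ES_J^{\otimes n}-\mathbb ES_J'^{\otimes n}\big\|^2\to0.$$

*Then $\mathrm{TV}(P,P')\to0$.*

For a graph without edges, this is a form of the moment-matching bound of [2, 8]. We handle the dependence by a cluster expansion of the log-likelihood ratio, a device also used for planted matchings in [24].

To apply the theorem, we reveal all displacements whose wavelength exceeds a length slightly below $\ell_\sigma$. The remaining field has finite range. Verifying (2) and (3) then gives the following.

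**Proposition 5.2 (Indistinguishability).** *Let $X,X'$ be normalized and admissible. If $N=\sigma^{a+o(1)}$ with $a<\alpha(X,X')$, then $\mathrm{TV}(P_X,P_{X'})\to0$.*

## 6. Discussion and outlook

### 6.1. Hard-core placements

We expect Theorem 3.1 to hold for hard disks in the solid phase, with $\eta$ determined by their elastic constants. We do not prove this. It would first require a proof of quasi-long-range order for hard disks.

### 6.2. Sharper rates

Our bounds leave a factor $\sigma^{o(1)}$ undetermined. They also do not describe the dependence on the target accuracy or on the size of the particle.

### 6.3. Connection to cryo-EM

Single-particle specimens can form close-packed monolayers in which the positions are ordered and the orientations are not. The heuristic (1.3) suggests that, at low temperature, unknown locations then cost only a small power of $\sigma$. Theorem 5.1 allows independent random orientations, but its hypotheses would have to be verified for that model.

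## Appendix A. Proofs

### A.1. A multiscale description of the observation

**Conventions.** Throughout, $N\le\sigma^{O(1)}$. We write $A\lesssim A'$, or $A=\tilde O(A')$, if $|A|\le A'(\log\sigma)^C$ for large $\sigma$. Constants may depend on $D$, on bounds for the supports and norms of the signals, and on fixed parameters such as the order of a moment.

A quantity is *negligible* if it is $O(\sigma^{-p})$ for every $p$. An event has *overwhelming probability* if its complement has negligible probability. Fields on $\mathcal I_M$ are extended periodically. We put $\Lambda=(\log\sigma)^2$ and fix a top scale $\xi=2^{s_*}$, with $\sigma^c\le\xi\le M\sigma^{-c}$ for some $c>0$.

**Decomposition of the displacements.** We use an explicit version of the polynomial finite-range decompositions of [9, 23]. Define polynomials $F_s$, of degree $2^s-1$, by
$$F_s(\sin^2\vartheta)=\Big(\frac{\sin2^s\vartheta}{2^s\sin\vartheta}\Big)^2.$$
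Since $F_0=1$ and $F_{s+1}=F_s\cos^2(2^s\vartheta)$, for $\lambda\in(0,1]$ we have
$$F_s-F_{s+1}=4^s\lambda F_s^2,\qquad0\le F_s\le\min\{1,4^{-s}/\lambda\},\qquad1-F_s\le4^s\lambda. \tag{A.1}$$

Choose a number $D_*$ with $D(q)\preceq D_*I$, and write $F_s$ also for $F_s(D/D_*)$. Let $W_s(j)$ be independent standard Gaussian vectors in $\mathbb R^2$, and set
$$\zeta^s=D_*^{-1/2}\,2^sF_sW_s,\qquad w^s=\sum_{t<s}\zeta^t.$$
The value $\zeta_j^s$ depends only on $W_s$ within distance $R2^s$ of $j$. By (A.1), $w^s$ has covariance symbol $D^{-1}(I-F_s)$.

Let $h$ be the sum of $U$ and an independent zero-sum Gaussian field with covariance symbol $D^{-1}F_{s_*}$ at the nonzero frequencies. Then $w^{s_*}+h$ is distributed as $u$ plus an independent constant vector that is uniform modulo $\mathbb Z^2$. As $u$ is stationary, the integer part of this vector does not affect the law of $Z$. We may therefore take $t_j=j+w_j^{s_*}+h_j$. Put
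$$h^s=h+w^{s_*}-w^s,$$
and let $\mathcal G_s$ be the $\sigma$-field generated by $h$ and the $W_t$ with $t\ge s$.

For $s\le s_*$ the range of $w^s$ is $o(M)$, so its local law is the same as on $\mathbb Z^2$. In particular,
$$C_s:=\operatorname{Cov}(w_0^s)=\frac1{4\pi^2}\int D^{-1}(I-F_s)\,dq.$$
By (A.1), this differs by $O(1)$ from $\frac1{4\pi^2}\int_{|q|>2^{-s}}D^{-1}dq$. Also $D^{-1}=(D^{(2)})^{-1}+O(1)$. Hence, uniformly in $s$ and $m$,
$$\delta_s(m):=\mathbb Ee^{-2\pi im\cdot w_0^s}=\exp\big(-\tfrac12Q(m)(s\log2+O(1))\big). \tag{A.2}$$

**Regular fields.** Call a field $v$ *$s$-regular* if
$$|v_j|\le K\Lambda,\qquad|v_j-v_k|\le K\Lambda2^{-s}|j-k|\qquad\text{for all }j,k.$$
The constant $K$ is suppressed. It grows by a bounded factor when we add finitely many regular fields.

The fields $h$ and $w^t-w^s$, for $s\le t\le s_*$, have pointwise variance $O(\log\sigma)$. By (A.1), the nearest-neighbor increments of $w^t-w^s$ have variance at most
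$$CM^{-2}\sum_{q\ne0}\min\{1,4^{-s}|q|^{-2}\}=O(4^{-s}\log\sigma),$$
and the same holds for $h$ with $s=s_*$. A union bound shows that, with overwhelming probability, $h$ is $s_*$-regular and every $w^t-w^s$ is $s$-regular. On this event every $h^s$ is $s$-regular.

**Truncation.** For a compactly supported function $Y$, define
$$S_Y[v](x)=\sum_{j\in\mathbb Z^2,\ |j-x|\le\Lambda^2}Y(x-j-v_j).$$
This is always $\tilde O(1)$, and it equals the full sum over $j$ when $v=O(\Lambda)$. We may therefore replace the clean image in (1.1) by $S_X[w^{s_*}+h]$. For deterministic $v=O(\Lambda)$, Gaussian tails show that $S_Y[w^s+v](x)$ differs from the full sum by an amount that is negligible in every $L^p$. We use full sums in exact identities, and truncated sums in statements of independence.

The value of $S_Y[w^s+v]$ at $x$ depends on $W_t$ only within distance $R2^t+\Lambda^2$ of $x$. Let $\mathsf s(d)$ be the largest $s\le s_*$ with $2(R2^s+\Lambda^2)<d$, or $0$ if there is none. Then
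$$2^{\mathsf s(d)}\le\min\{\xi,1+d\}\lesssim2^{\mathsf s(d)}.$$
Values of the clean image at distance at least $d$ are independent given $\mathcal G_{\mathsf s(d)}$.

**Lemma A.1 (One-point function).** *Let $Y\in W^{3,\infty}$ have compact support, let $v$ be deterministic and $s$-regular, and put $k=\lfloor x\rfloor$. Then*
$$\mathbb E\,S_Y[w^s+v](x)=\sum_{m\in\mathbb Z^2}\widehat Y(m)\delta_s(m)e^{2\pi im\cdot(x-v_k)}+\tilde O(2^{-s}).$$
*If $0\le\gamma\le1$ and $\widehat Y(m)=0$ whenever $Q(m)<2\gamma$, this is $\tilde O(2^{-s\gamma})$.*

*Proof.* There are $\tilde O(1)$ terms, and replacing $v_j$ by $v_k$ changes each by $\tilde O(2^{-s})$. Every $w_j^s$ has the law of $w_0^s$, so Poisson summation gives the formula. The last assertion follows from (A.2) and $\sum_m|\widehat Y(m)|<\infty$. $\square$

### A.2. Proof of Proposition 4.1

For (1), the spatial mean of $Z$ is $\widehat X(0)$ plus Gaussian noise of variance $\sigma^2/N$. For the other features we multiply window averages whose frequencies sum to zero, so that the unknown phase of the lattice cancels.

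**Step 1: Patch statistics.** On the patch $k+[0,1)^2$, define statistics of degree one and two:
$$\begin{aligned}Z_k^{(1)}(m)&=\int_{k+[0,1)^2}e^{-2\pi im\cdot x}Z(x)\,dx,\\ Z_k^{(2)}(m)&=\int_{k+[0,1)^2}e^{-2\pi im\cdot x}\big[(f_1*Z)(f_2*Z)(x)-\sigma^2\langle f_1,f_2\rangle\big]dx.\end{aligned}$$
We claim that, when $h^s$ is $s$-regular,
$$\mathbb E[Z_k^{(\nu)}(m)\mid\mathcal G_s]=c_s^{(\nu)}\,\delta_s(m)\,e^{-2\pi im\cdot h_k^s}+\tilde O(2^{-s}). \tag{A.3}$$
Here $c_s^{(1)}=\widehat X(m)$, and the $c_s^{(2)}$ are bounded deterministic numbers that tend to $\Gamma_m^{f_1,f_2}(X)$ as $s\to\infty$.

For $\nu=1$ this follows from Lemma A.1. For $\nu=2$, average over $\varepsilon$ and replace $h^s$ by the constant $h_k^s$, at cost $\tilde O(2^{-s})$. The expected product becomes a $\mathbb Z^2$-periodic function of $x-h^s_k$. Unfolding one lattice sum shows that its $m$-th Fourier coefficient is
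$$\sum_d\mathbb E\big[e^{-2\pi im\cdot w_0^s}H(d+w_d^s-w_0^s)\big].$$
Terms with $|d|>\Lambda^2$ are negligible.

Since $\operatorname{Cov}(w_0^s,w_d^s)$ is symmetric, $w_d^s-w_0^s$ is independent of $\frac12(w_0^s+w_d^s)$. If the former has covariance $\Sigma_d^s$, the latter has covariance $C_s-\frac14\Sigma_d^s$. Integrating out the latter gives $\delta_s(m)$ times the series (4.1) with $\Sigma_d^s$ in place of $\Sigma_d$. As $\Sigma_d^s\uparrow\Sigma_d$, dominated convergence proves the claim, uniformly in $X$.

**Step 2: Window averages.** Let $\ell=2^s\asymp\sigma^\beta$ and $\xi\asymp\ell\sigma^\tau$, where $\beta>0$ and $\tau>0$ is small. Let $\bar Z$ be the average of $Z_k^{(\nu)}(m)$ over an $\ell\times\ell$ window, with $Q(m)<2$. When $h^s$ is $s$-regular,
$$\mathbb E[|\bar Z|^2\mid\mathcal G_s]\lesssim\sigma^{2\nu}\ell^{-2}+\ell^{-Q(m)}. \tag{A.4}$$
To see this, expand the square. Pairs $k,k'$ at bounded distance contribute $\tilde O(\sigma^{2\nu})$ each. For the other pairs, the two statistics are independent given $\mathcal G_t$, where $t=\mathsf s(|k-k'|/2)\le s$. By (A.2) and (A.3), such a pair contributes $\tilde O(|k-k'|^{-Q(m)})$. Summing proves (A.4). Irregular fields contribute negligibly, here and below, because all fixed moments are polynomially bounded.

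**Step 3: Products of averages.** Take frequencies $m_0,\dots,m_n$ with sum zero and $Q(m_i)<2$, and degrees $\nu_0,\dots,\nu_n\in\{1,2\}$. Form the averages $\bar Z_0,\dots,\bar Z_n$ in a row of windows separated by gaps of length $3R\ell$, and put $\Pi=\prod_i\bar Z_i$. Let $\mathcal F(X)$ be the product of the limiting coefficients in (A.3).

The factors of $\Pi$ are independent given $\mathcal G_s$. Thus, with $c=1-\frac12\max_iQ(m_i)>0$,
$$\frac{\mathbb E[\Pi\mid\mathcal G_s]}{\prod_i\delta_s(m_i)}=(\mathcal F(X)+o(1))\operatorname*{avg}_{k_0,\dots,k_n}e^{-2\pi i\sum_im_i\cdot h^s_{k_i}}+\tilde O(\ell^{-c}),$$
where $k_i$ ranges over the $i$-th window and the $o(1)$ is deterministic.

Now fix an $s_*$-regular $h$. Since the frequencies sum to zero, $\sum_im_i\cdot h_{k_i}=\tilde O(\ell/\xi)=o(1)$. The variable $\sum_im_i\cdot(w^{s_*}-w^s)_{k_i}$ is centered Gaussian with variance $O(\tau\log\sigma)$. Its characteristic function at $2\pi$ is therefore positive and at least $\sigma^{-C\tau}$. For $\tau$ small compared with $\beta$, we obtain
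$$\mathbb E[\Pi\mid h]=c_\sigma\,(\mathcal F(X)+o(1)),\qquad c_\sigma\ge\sigma^{-C\tau}\prod_i\ell^{-Q(m_i)/2}.$$
The number $c_\sigma$ is known, and depends on neither $X$ nor $h$.

**Step 4: Conclusion.** Average $\Pi/c_\sigma$ over translates placed on a grid of spacing $3R\xi$. There are of order $N/\xi^2$ translates, and they are independent given $h$. By (A.4), the conditional variance of the average is
$$\lesssim\frac{\xi^2}N\,\sigma^{2C\tau}\prod_i\big(1+\sigma^{2\nu_i}\ell^{Q(m_i)-2}\big).$$
For small $\tau$, this tends to zero provided that
$$a>2\beta+\sum_i\big(2\nu_i-(2-Q(m_i))\beta\big)_+. \tag{A.5}$$

For (2), take all $\nu_i=1$ and $\beta=2/(2-\eta)$. The right side of (A.5) is $2+\beta Q(m_0)$.

For (3), take $n=0$, $m_0=0$, $\nu_0=2$ and $\beta=1$. The right side is $4$.

For (4), take $(m_0,m_1)=(e_i,-e_i)$ and $(\nu_0,\nu_1)=(2,1)$. The right side is $2+4/(2-\eta)$ at $\beta=2/(2-\eta)$, and tends to $6$ as $\beta\downarrow0$. $\square$

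### A.3. Proof of Lemma 4.2

**Step 1: Removing the placement law.** Suppose that $\Gamma_m^{f_1,f_2}(X)=\Gamma_m^{f_1,f_2}(X')$ for all $f_1,f_2$. By continuity, this holds for complex Schwartz functions. Since $\Sigma_d\asymp\log(1+|d|)I$, the series
$$\Theta_m(p)=\sum_de^{-2\pi ip\cdot d}\exp\big(-2\pi^2p^{\mathsf T}\Sigma_d(p-m)\big)$$
converges absolutely and satisfies $|\Theta_m-1|\le\frac12$ for $|p|\ge p_0$, if $p_0$ is large enough.

If $\widehat f_2$ has compact support in $\{|p|>p_0\}$, Fourier inversion in (4.1) gives
$$\Gamma_m^{f_1,f_2}(X)=\int\widehat f_1(m-p)\widehat f_2(p)\,\widehat X(m-p)\widehat X(p)\,\Theta_m(p)\,dp.$$
Consequently
$$\widehat X(m-p)\widehat X(p)=\widehat X'(m-p)\widehat X'(p) \tag{A.6}$$
for $|p|>p_0$, and by analyticity for all $p$. The case $m=0$ is the first assertion.

**Step 2: Recovering the phases.** Suppose that the features in (3) and (4) agree, and normalize both signals. By Step 1, $\widehat X(-e_i)=\widehat X'(-e_i)>0$. Hence (A.6) holds for $m=0,e_1,e_2$.

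The ratio $\psi=\widehat X'/\widehat X$ is defined almost everywhere. By (A.6), it has modulus one and satisfies $\psi(e_i-p)=\psi(-p)$. It is therefore $\mathbb Z^2$-periodic. The lattice translates of $X$ are orthogonal, so the Fourier series of $\psi$ gives
$$X'=\sum_dc_dX(\cdot-d)\quad\text{in }L^2,\qquad\sum_d|c_d|^2=1.$$
The summands have disjoint supports. If two coefficients were nonzero, the support of $X'$ would meet one of its own nonzero lattice translates. Thus only one coefficient is nonzero, and normalization forces it to equal $1$. $\square$

### A.4. Proof of Theorem 5.1

We approximate the log-likelihood ratio by a sum of local terms, and then show that this sum is nearly constant under both hypotheses.

Let $P_0$ be the law of pure noise. Norms of functions of the data are taken under $P_0$. For $A\subseteq\mathcal B$, define
$$\mathsf l_b=\exp\Big(\frac{\langle S_b,Z_b\rangle}{\sigma^2}-\frac{\|S_b\|^2}{2\sigma^2}\Big),\qquad L_A=\mathbb E_S\prod_{b\in A}\mathsf l_b,\qquad\omega_A=\mathbb E_S\prod_{b\in A}(\mathsf l_b-1),$$
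and define $L'_A,\omega'_A$ in the same way from $S'$. Then $L_A$ is the density of $(Z_b)_{b\in A}$ under $P$ relative to $P_0$, and $L_A=\sum_{A'\subseteq A}\omega_{A'}$. By (1), $\omega_A$ factorizes over the connected components of $A$.

**Step 1: The weights are small.** Put $O_b=\langle S_b,\tilde S_b\rangle/\sigma^2$. Gaussian integration gives $\|\omega_A\|_2^2=\mathbb E\prod_{b\in A}(e^{O_b}-1)$.

For $p\ge2$, the Ornstein–Uhlenbeck operator with parameter $\rho=(p-1)^{-1/2}$ is a contraction from $L^2$ to $L^p$ [16, Chapter 5]. It acts on $\omega_A$ by replacing $S$ with $\rho S$. Color $\mathcal B$ properly with $\Delta+1$ colors. Within each color class the $O_b$ are independent, so Hölder's inequality and (2) give
$$\|\omega_A\|_p^2\le\mathbb E\prod_{b\in A}\big(e^{(p-1)O_b}-1\big)\le\prod_{b\in A}\big\|e^{(p-1)O_b}-1\big\|_{\Delta+1}\le(C_p\sigma^{-\tau})^{|A|}.$$
Similarly, $\|L_A\|_2^2\le2^{|A|}$ for large $\sigma$. The primed quantities satisfy the same bounds.

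By the Markov and Cauchy–Schwarz inequalities, the event $|\omega_A|>\sigma^{-\tau|A|/4}$ has probability at most $(C_p\sigma^{-\tau p/8})^{|A|}$ under either $P$ or $P'$. A vertex lies in at most $(e\Delta)^n$ connected sets of size $n$. As $p$ is arbitrary, the event
$$\mathcal E=\big\{|\omega_A|,|\omega_A'|\le\sigma^{-\tau|A|/4}\text{ for every connected }A\big\}$$
has overwhelming probability under both laws.

**Step 2: Cluster expansion.** Call the nonempty connected sets *polymers*, and call two polymers *incompatible* if their union is connected. Then $L_A$ is the partition function of the polymers contained in $A$.

We use the theorem of Kotecký and Preiss [18] in the following form. Suppose that $\theta\ge0$ and, for every polymer $A$,
$$\sum_{A'\text{ incompatible with }A}|\omega_{A'}|e^{(1+\theta)|A'|}\le|A|.$$
Then the logarithm of each partition function is a sum of terms $\Phi(\mathcal C)$ over the clusters $\mathcal C$ of its polymers. Moreover, the sum of $|\Phi(\mathcal C)|\exp(\theta\sum_{A'\in\mathcal C}|A'|)$ over clusters incompatible with a polymer $A$ is at most $|A|$.

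On $\mathcal E$, the hypothesis holds with $e^\theta=\sigma^{\tau/8}$ for large $\sigma$. Group the clusters by their union $J$ and apply Möbius inversion. This gives
$$\log L_{\mathcal B}=\sum_{J\text{ connected}}\phi_J,\qquad\phi_J=\sum_{A\subseteq J}(-1)^{|J\setminus A|}\log L_A,\qquad\sum_{|J|>k}|\phi_J|\le|\mathcal B|\sigma^{-\tau k/8}.$$
Fix $k$ so that the last bound tends to zero.

On $\mathcal E$, we have $L_A,L_A'=1+o(1)$ for $|A|\le k$. Let $\chi(x)$ be the logarithm of $x$ clipped to $[\frac12,2]$, and define
$$T_J=\sum_{A\subseteq J}(-1)^{|J\setminus A|}\big(\chi(L_A)-\chi(L_A')\big),\qquad T=\sum_{J\text{ connected},\,|J|\le k}T_J.$$
Then $\log(dP/dP')=T+o(1)$ on $\mathcal E$.

**Step 3: Local likelihood ratios.** For connected $J$ with $|J|\le k$, Gaussian integration gives
$$\|L_J-L_J'\|_2^2=\sum_{n\ge1}\frac{\|\mathbb ES_J^{\otimes n}-\mathbb ES_J'^{\otimes n}\|^2}{n!\,\sigma^{2n}}.$$
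We have $\sigma^{-2n}\|\mathbb ES_J^{\otimes n}\|^2=\mathbb E(\sum_{b\in J}O_b)^n$. By (2), the terms with $n>n_0$ therefore sum to $O(\sigma^{-\tau n_0})$. Take $n_0$ large and apply (3) to the remaining terms. Writing $\mathsf d$ for the maximum of $\|L_J-L_J'\|_2$ over these $J$, we obtain $|\mathcal B|\mathsf d^2\to0$.

For $A\subseteq J$, the function $L_A-L_A'$ is a conditional expectation of $L_J-L_J'$. Since $\chi$ is Lipschitz, $\|T_J\|_2\le C\mathsf d$.

**Step 4: Conclusion.** The $T_J$ are uniformly bounded, and $L_J\le2$ on $\mathcal E$. Hence $\mathbb E_PT_J^2\le C\mathsf d^2+CP(\mathcal E^c)$. By (1), each $T_J$ is independent of all but boundedly many others. Thus $\operatorname{Var}_PT\to0$, and likewise under $P'$. Also,
$$|\mathbb E_PT-\mathbb E_{P'}T|\le\sum_J\|T_J\|_2\|L_J-L_J'\|_2\le C|\mathcal B|\mathsf d^2\to0.$$
So there is a deterministic $c_\sigma$ such that $\log(dP/dP')=c_\sigma+o(1)$ on an event whose probability tends to one under both laws. Comparing the two probabilities of that event gives $c_\sigma\to0$. Hence $\mathrm{TV}(P,P')\to0$. $\square$

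### A.5. Proof of Proposition 5.2

After fixing the top scale, we prove a cancellation for two-point functions. We extend it to all moments, bound the overlap of two independent copies, and apply Theorem 5.1.

**Step 1: Preparations.** If $a<2$, reveal all locations. With overwhelming probability $\max_j|u_j|\le\Lambda$, and then the clean images differ by $\tilde O(\sqrt N)=o(\sigma)$ in $L^2$. This proves the claim for $a<2$, and in particular for $\kappa=0$.

Assume now that $2\le a<\alpha(X,X')$. Then $\widehat X(0)=\widehat X'(0)$ and $\bar\kappa\ge\bar\eta$. Let $\beta_*=\min\{a/2,\,2/(2-\bar\eta)\}$. We claim that $a-2-\bar\kappa\beta_*<0$. If $\beta_*=2/(2-\bar\eta)$, this is the hypothesis. Otherwise, the left side equals $(2-\bar\kappa)\beta_*-2\le(2-\bar\eta)\beta_*-2<0$.

We can thus choose $\xi\asymp\sigma^\beta$, with $\beta$ slightly below $\beta_*$, so that for some $c>0$,
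$$\xi\le M\sigma^{-c},\qquad\xi^{2-\bar\eta}\le\sigma^{2-c},\qquad N\sigma^{-2}\xi^{-\bar\kappa}\le\sigma^{-c}. \tag{A.7}$$
By convexity of total variation, it suffices to prove the claim conditionally on $h$, uniformly over $s_*$-regular $h$. We fix such an $h$ and subtract the common constant $\widehat X(0)$ from the data. Put
$$S[v]=S_X[v]-\widehat X(0),\qquad S'[v]=S_{X'}[v]-\widehat X(0),\qquad V=S'-S,\qquad\gamma=\min\{\kappa/2,1\}.$$
When the argument is omitted, it is $w^{s_*}+h$. For $s$-regular $v$, Lemma A.1 gives
$$|\mathbb ES[w^s+v](x)|,\ |\mathbb ES'[w^s+v](x)|\lesssim2^{-s\bar\eta/2},\qquad|\mathbb EV[w^s+v](x)|\lesssim2^{-s\gamma}. \tag{A.8}$$
The same bounds hold when $X,X'$ are replaced by their partial derivatives. Finally, define
$$g(r)=\begin{cases}r^{-\gamma}&\text{if the pair is homometric},\\ r^{-\gamma}(\xi/r)^{\bar\eta/2}&\text{otherwise}.\end{cases}$$

**Step 2: Two points.** Write
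$$\mathcal D_{x,y}[v]=S'[v](x)S'[v](y)-S[v](x)S[v](y).$$
Suppose that $|x-y|\le\xi$, and put $r=1+|x-y|$ and $t=\mathsf s(|x-y|)$. We claim that, for $t\le s\le s_*$ and $s$-regular $v$,
$$|\mathbb E\,\mathcal D_{x,y}[w^s+v]|\lesssim g(r)\,2^{-s\bar\eta/2}. \tag{A.9}$$

*Step 2.1: Scales below the separation.* For $t$-regular $v$, let $\Psi(v)=\mathbb E\,\mathcal D_{x,y}[w^t+v]$. Writing bars for expectations over $w^t$, independence gives
$$\Psi(v)=\bar V(x)\bar S'(y)+\bar S(x)\bar V(y).$$
By (A.8), $|\Psi(v)|\lesssim\mu:=r^{-\gamma-\bar\eta/2}$. Averaging over $w^s-w^t$ proves (A.9) for non-homometric pairs, because $2^s\le\xi$.

*Step 2.2: Freezing a slowly varying field.* Let $v$ be $t$-regular, let $v'$ be $s$-regular with $s\ge t$, and put $k=\lfloor x\rfloor$. Then
$$|\Psi(v+v')-\Psi(v+v'_k)|\lesssim\mu\,r2^{-s}. \tag{A.10}$$
Indeed, the fields $v^\theta=v+v_k'+\theta(v'-v'_k)$, $0\le\theta\le1$, are $t$-regular. For $x'\in\{x,y\}$ and $Y\in\{X,X',X'-X\}$,
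$$\frac d{d\theta}\mathbb ES_Y[w^t+v^\theta](x')=-(v'_{\lfloor x'\rfloor}-v'_k)\cdot\mathbb ES_{\nabla Y}[w^t+v^\theta](x')+\tilde O(2^{-s}).$$
The first factor on the right is $\tilde O(r2^{-s})$, and the second obeys the corresponding bound in (A.8). The remainder is $r2^{-s}\,\tilde O(r^{-1})$, and both exponents in (A.8) are at most one. So each factor of $\Psi$ changes by at most $\tilde O(r2^{-s})$ times its bound. This proves (A.10).

*Step 2.3: Cancellation for homometric pairs.* Fix $z=y-x$. Using full lattice sums, define the $\mathbb Z^2$-periodic function
$$\Phi_s(x)=\mathbb E\,\mathcal D_{x,x+z}[w^s].$$
Let $A_X(z)=\int X(x)X(x+z)\,dx$. By stationarity,
$$\int_{[0,1)^2}\mathbb E\big[S_X[w^s](x)\,S_X[w^s](x+z)\big]dx=\sum_d\mathbb E\,A_X(z-d-w_d^s+w_0^s).$$
Homometry means that $A_X=A_{X'}$, and the centering constants agree. Hence $\Phi_s$ has mean zero.

Adding a constant to the displacements translates the image. Apply (A.10) with $v=w^s-w^t$ and $v'=\zeta^s$, which are regular with overwhelming probability. This gives
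$$\Phi_{s+1}=\Phi_s*\mathcal N(0,C_{s+1}-C_s)+E_s,\qquad\|E_s\|_\infty\lesssim\mu\,r2^{-s}.$$
The error $E_s$ is periodic with mean zero, because the other two terms are.

On periodic functions of mean zero, convolution with $\mathcal N(0,C_s-C_{s'})$ has $L^\infty$ operator norm at most
$$\min\Big\{1,\sum_{m\ne0}\frac{\delta_s(m)}{\delta_{s'}(m)}\Big\}\le C\,2^{-(s-s')\bar\eta/2},$$
by (A.2). Iterating from $\|\Phi_t\|_\infty\lesssim\mu$ yields
$$\|\Phi_s\|_\infty\lesssim\mu\,2^{-(s-t)\bar\eta/2}+\sum_{s'=t}^{s-1}\mu\,r2^{-s'}2^{-(s-s')\bar\eta/2}\lesssim r^{-\gamma}2^{-s\bar\eta/2}.$$
A final use of (A.10) gives $\mathbb E\,\mathcal D_{x,y}[w^s+v]=\Phi_s(x-v_k)+\tilde O(\mu r2^{-s})$. Since $r\lesssim2^s$, (A.9) follows.

**Step 3: All moments.** Let $\mathcal R$ be a region of diameter $O(\xi)$. We claim that, for every fixed $n$,
$$\big\|\mathbb ES'^{\otimes n}-\mathbb ES^{\otimes n}\big\|^2_{L^2(\mathcal R^n)}\lesssim\xi^{2-\bar\kappa}\,\xi^{(2-\bar\eta)(n-1)}. \tag{A.11}$$
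The argument adapts the nearest-neighbor estimates for Coulomb gases in [13, 17]. The additional ingredient is (A.9).

Take points $x_1,\dots,x_n\in\mathcal R$ with distinct mutual distances, which excludes only a null set. Let
$$r_i=\min\Big\{\xi,\ 1+\min_{l\ne i}|x_i-x_l|\Big\},$$
and let $r_l^{(i)}$ be the same quantity for $x_l$ after $x_i$ has been deleted. We first show that
$$\Big|\mathbb E\prod_iS'(x_i)-\mathbb E\prod_iS(x_i)\Big|\lesssim\sum_ig(r_i)\prod_{l\ne i}\big(r_l^{(i)}\big)^{-\bar\eta/2}. \tag{A.12}$$

Pair two points if they are mutual nearest neighbors at distance at most $\xi$, and leave the other points single. Telescope the difference of products over these groups. Each resulting term has one distinguished group, which carries either $V(x_i)$ or $\mathcal D_{x_i,x_{i'}}$. Every other point carries $S$ or $S'$, and within this term we treat it as a group of its own.

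For a group $K$, let $d_K$ be its distance from the remaining points, and put $s_K=\mathsf s(d_K)$. The variables $W_t(j)$ with $t<s_K$ that affect the factor of $K$ affect no other factor. Integrating all these variables out replaces each factor by its conditional expectation given $\mathcal G_{s_K}$. Outside a negligible event, (A.8) and (A.9) bound the product by
$$r_i^{-\gamma}\prod_{l\ne i}r_l^{-\bar\eta/2}\qquad\text{or}\qquad g(r_i)\,\min\{\xi,1+d_K\}^{-\bar\eta/2}\prod_{l\ne i,i'}r_l^{-\bar\eta/2},$$
according as the distinguished group is $\{i\}$ or $K=\{i,i'\}$.

For $l$ outside the distinguished group, we have $r_l^{(i)}\le2r_l$. This needs checking only if $x_i$ is the nearest neighbor of $x_l$, at distance at most $\xi$. In that case the two points are not paired, so $x_i$ has a closer neighbor, and the triangle inequality applies. In the case of a pair, the triangle inequality also gives $r_{i'}^{(i)}\le2\min\{\xi,1+d_K\}$. Since $r_i^{-\gamma}\le g(r_i)$, (A.12) follows.

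Square (A.12) and integrate the $i$-th term over $x_i$ first. The product does not depend on $x_i$, and in both cases of the definition of $g$,
$$\int_{\mathcal R}g(r_i)^2\,dx_i\lesssim\xi^{2-\bar\kappa}.$$
If one point remains, it contributes $O(\xi^{2-\bar\eta})$. If several remain, split the integral according to their nearest-neighbor graph. Each component of this graph is a mutual pair with trees attached. Integrating from the leaves inward, each tree vertex contributes $O(\xi^{2-\bar\eta})$. Because $\bar\eta\le1$, each mutual pair contributes at most
$$C\xi^2\int_{|x|\le C\xi}(1+|x|)^{-2\bar\eta}dx\lesssim\xi^{4-2\bar\eta}.$$
This proves (A.11).

**Step 4: The overlap.** Partition the torus into equal square blocks with side between $3R\xi$ and $6R\xi$, and join two blocks if they touch. Call this graph $\mathcal B$. For each block $b$, we construct an event $G_b$ of overwhelming probability such that
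$$\Big\|\mathbf 1_{G_b}\mathbf 1_{\tilde G_b}\int_bS\tilde S\Big\|_{\psi_2}\lesssim\xi^{2-\bar\eta}. \tag{A.13}$$
The copy $(\tilde S,\tilde G_b)$ uses the same $h$ and independent variables $\tilde W$. The event $G_b$ will depend only on the $W_t$ within distance $R\xi+\Lambda^2$ of $b$.

Let $S_s=\mathbb E[S\mid\mathcal G_s]$, so that $S_0=S$. By (A.8), there are numbers $a_s\lesssim2^{-s\bar\eta/2}$ such that $|S_s|\le a_s$ whenever $h^s$ is $s$-regular. Let $S_s^\circ$ be $S_s$ clipped to $[-a_s,a_s]$. Define $G_b$ as the event that, throughout $b$ and for every $s<s_*$,
$$S_s=S_s^\circ\qquad\text{and}\qquad\big|\mathbb E[S_s^\circ\mid\mathcal G_{s+1}]-S_{s+1}\big|\le\xi^{-2}.$$
The last difference is at most $\tilde O(1)\,\mathbb P(h^s\text{ is not }s\text{-regular}\mid\mathcal G_{s+1})$. By Markov's inequality, $G_b$ has overwhelming probability.

Let $I_s$ be $\int_bS_s^\circ\tilde S_s^\circ$ minus its conditional mean given $\mathcal G_{s+1}$ and $\tilde{\mathcal G}_{s+1}$. Cut $b$ along a square grid of mesh $3(R2^s+\Lambda^2)$. There are $O(\xi^24^{-s})$ pieces, and the integral over each is $\tilde O(4^s2^{-s\bar\eta})$. These integrals fall into four conditionally independent families. Hoeffding's inequality therefore gives
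$$\|I_s\|_{\psi_2}\lesssim\xi\,2^{s(1-\bar\eta)}\le\xi^{2-\bar\eta}.$$

On $G_b\cap\tilde G_b$, independence of the two copies gives
$$\int_bS_s\tilde S_s=\int_bS_{s+1}\tilde S_{s+1}+I_s+\tilde O(1).$$
There are $O(\log\sigma)$ scales, and $|\int_bS_{s_*}\tilde S_{s_*}|\lesssim\xi^{2-\bar\eta}$ by (A.8). Summing over $s$ proves (A.13). The same construction gives events $G'_b$ for $S'$.

**Step 5: Conclusion.** Apply Theorem 5.1 to the vectors $\mathbf 1_{G_b}S|_b$ and $\mathbf 1_{G'_b}S'|_b$ in $L^2(b)$. Inserting the indicators changes the laws and all fixed moments negligibly.

Hypothesis (1) holds because blocks that do not touch depend on disjoint sets of variables $W_t(j)$. Hypothesis (2) follows from (A.13) and (A.7). By (A.11), the quantity in hypothesis (3) is
$$\lesssim\frac N{\xi^2}\cdot\frac{\xi^{2-\bar\kappa}}{\sigma^2}\Big(\frac{\xi^{2-\bar\eta}}{\sigma^2}\Big)^{n-1}\le\sigma^{-c}.$$
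All bounds are uniform in $h$, which completes the proof. $\square$

### A.6. Proof of Theorems 3.1 and 3.2 and Corollary 3.3

**Theorem 3.2.** The lower bound is Proposition 5.2. For the upper bound, it suffices to estimate one feature on which $X$ and $X'$ differ. Proposition 4.1 and Lemma 4.2 provide the following tests.

- If $\kappa=0$, feature (1) works for $a>2$.
- If $0<\kappa<2$, a feature of type (2) works for $a>2+2\kappa/(2-\eta)$. Use $\widehat X(e_i)\widehat X(-e_i)$ if this differs for some $i$. Otherwise, take $m_0$ attaining the minimum that defines $\kappa$.
- If the pair is not homometric, a feature of type (3) works for $a>4$.
- In every case, a feature of type (3) or (4) works for $a>\alpha_*$.

For $\eta\le1$, the least applicable threshold is (3.1). Now let $\eta>1$, $Q(m)=\eta|m|^2$ and $\kappa>0$. A non-homometric pair has $\alpha=4$. A homometric pair has equal coefficients at $\pm e_1,\pm e_2$, so $\kappa\ge2\eta>2$ and $\alpha=6$. Both values are attained by the tests above.

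**Theorem 3.1, upper bound.** Let $a>\alpha_*$ and $\rho>0$. The pairs in $\mathcal X^2$ at distance at least $\rho$ form a compact set. By Lemma 4.2 and continuity, finitely many features of types (3) and (4) separate all these pairs with a positive margin. Estimate these features by Proposition 4.1, and output an element of $\mathcal X$ whose features are closest to the estimates. Its error is less than $\rho$ with probability tending to one, uniformly over $\mathcal X$. The loss is bounded and $\rho$ is arbitrary, so the minimax risk tends to zero.

**Theorem 3.1, lower bound.** Take a smooth $X_0\in\mathcal X$ that satisfies the defining inequalities strictly. Let $\mathsf p$ be a nonzero real odd polynomial vanishing on the finite set $\{m\in\mathbb Z^2:Q(m)<2\}$, and define
$$\widehat X_\pm(p)=\big(1\pm i\theta\,\mathsf p(p)\big)\widehat X_0(p). \tag{A.14}$$
These signals are obtained from $X_0$ by real differential operators, so they belong to $\mathcal X$ for small $\theta>0$. They are homometric. They agree at every $m$ with $Q(m)<2$, including $e_1$ and $e_2$. One translation therefore normalizes both, and $\kappa\ge2$.

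The ratio $\widehat X_+/\widehat X_-$ is a nonconstant rational function, so $\operatorname{dist}(X_+,X_-)>0$. By Proposition 5.2, $\mathrm{TV}(P_{X_+},P_{X_-})\to0$ for $a<2+4/(2-\bar\eta)=\alpha_*$. Le Cam's two-point inequality keeps the minimax risk bounded away from zero.

**Corollary 3.3.** If $Q(m)<2$, estimate a feature of type (2) with $m_0=m$. Divide it by the moduli $|\widehat X(m_i)|$, $i\ge1$, which are bounded below and are themselves estimated through features of type (2) at no greater cost. If $Q(m)\ge2$, use Theorem 3.1 and the continuity of the normalized coefficient on $\mathcal X$.

For the lower bound, perturb $X_0$ so that $\widehat X_0(m)\ne0$. By interpolation, there is a real odd polynomial $\mathsf p$ with $\mathsf p(m)\ne0$ that vanishes at $\pm e_1,\pm e_2$ and at every $m'\in\mathbb Z^2$ with $Q(m')<Q(m)$. The pair (A.14) is then homometric, has $\kappa=Q(m)$, and has different normalized coefficients at $m$. Proposition 5.2 and the two-point inequality complete the proof. $\square$
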